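# ASK AGAIN OR ASK SOMEONE ELSE? THE VALUE OF REPEATED REPORTS FOR ONE HIDDEN AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A survey sees each respondent's hidden state through a known noisy channel and wants one population average. It can spend its budget on new respondents or on further reports from the same ones. What does another report buy? We determine the efficient variance added by noise after $k$ reports, up to a polynomial factor in $k$, for every finite channel and uniformly over all targets and populations. The formula has two parts. One is the familiar cost of confusing two states. The other is the cost of correcting for a rare state masked by common ones, and it cannot be computed from pairs of states. The formula gives the optimal number of reports per respondent and the optimal error per unit of budget, with exact leading constants when that number is large. It also gives the exact rate at which one channel can replace another for a given target in every population. This rate lies outside the theory that ranks repeated experiments by additive divergences. For a target on four states, a shared side signal can reverse a ranking by an arbitrary factor, and the only additive quantity that respects the ranking is zero.

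## 1 INTRODUCTION

A respondent is in one of $d$ hidden states. Each time we ask, we receive an independent noisy report whose law, given the state, is known. We want one average of the hidden state over the population, such as the prevalence of a rare condition.

Anonymous (2027) shows that the best leading error from $n$ respondents is $V_A/n$, for an explicit variance $V_A$. That paper then uses $V_A$ to price census designs with one or two reports per record. Letting the number of reports vary raises three questions.

1. **What do $k$ reports buy?** How much variance does the channel still add, for a given target and population?
2. **When should we stop asking?** With a fixed total number of reports, how many should come from each respondent?
3. **Which channel should we repeat?** How many reports from one channel replace $\ell$ reports from another, if our target must be estimated at least as well in every population?

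For a fixed population and large $k$, decoding errors decay at the Chernoff rate. This does not answer the questions. Long questioning pays only when some states are rare, and a guarantee for every population includes those that are exponentially unbalanced in $k$. In such populations a state may almost never be decoded correctly, yet the estimator must still account for it.

**Contributions.**

1. *A uniform variance formula* (Section 3). The added variance is, up to a polynomial factor, an explicit weighted sum of squared target differences. Zeros in the channel are allowed, and the constants depend on neither the population nor the target.
2. *The optimal design* (Section 4). An explicit function gives the number of reports needed for any precision. Its error term is optimal up to the square root of a logarithm. The optimal division of a budget follows.
3. *An exchange rate for one target* (Section 5). We determine the rate exactly, and show that it depends on the target only through its level sets. In general no family of additive divergences describes it.

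## 2 The model: one hidden state, many reports

**Objects.** The hidden state $Z\in\{1,\dots,d\}$, $d\ge2$, has law $p$ with positive entries. A channel $A$ is a stochastic matrix whose column $A_j$ is the law of one report given $Z=j$, on an alphabet of size $K$. A label with a side signal, as in Anonymous (2027), is one such report. We write $\mathbb E_j$ for expectation over independent reports with law $A_j$. The channel $A\otimes B$ gives one report from each of $A$ and $B$, independently given the same $Z$.

We assume the columns are distinct. Two equal columns can be merged if the target agrees on them. If it does not, no number of reports recovers the target.

**Targets.** The target is $\langle v,p\rangle$ with $v\in\mathbb R^d$. A function $a$ of $k$ reports is *feasible* if $\mathbb E_ja=v_j$ for all $j$. Let $V_k$ be the least variance of a feasible $a$, or $\infty$ if there is none. This is the variance $V_A$ of the $k$-report channel. Conditioning on $Z$ gives

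$$V_k=\sigma^2+\mathcal E_k,\qquad \sigma^2:=\mathrm{Var}_p(v_Z),\qquad \mathcal E_k:=\min_{a\text{ feasible}}\sum_jp_j\,\mathbb E_j(a-v_j)^2. \tag{1}$$

The term $\sigma^2$ would remain even if $Z$ were observed. We call $\mathcal E_k$ the *excess variance*. It is nonincreasing in $k$.

## 3 What $k$ reports buy

### 3.1 Three divergences

Let $D$ be relative entropy. For $0<s<1$ and a probability vector $\beta$ on the states, put

$$D_{ij}:=D(A_i\|A_j),\qquad \Gamma_{ij}(s):=-\log\sum_yA_i(y)^sA_j(y)^{1-s},$$

$$\Lambda_i(\beta):=\log\sum_{y:A_i(y)>0}\frac{A_i(y)^2}{\prod_lA_l(y)^{\beta_l}}.$$

These take values in $[0,\infty]$, with $0^0=1$. For real $k>0$ and $x\in\mathbb R^d$, define

$$\begin{aligned}
P_{ij}(k,x)&:=\inf_{0<s<1}\{sx_i+(1-s)x_j-k\Gamma_{ij}(s)\},\\
H_i(k,x)&:=\max_\beta\{\langle\beta,x\rangle-k\Lambda_i(\beta)\},\\
G_{ij}(k,x)&:=\min\{H_i(k,x),\ x_j-kD_{ij}\}.
\end{aligned}\tag{2}$$

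Each optimization is a convex program whose dimension does not grow with $k$.

Table 1: Earlier results and the additions made here.

| Known | This paper |
|---|---|
| Chernoff decay of decoding error at a fixed prior (Kanaya & Han, 1995) | Excess variance uniformly in the prior, including the masking term (Theorem 1) |
| Prices of one- and two-report designs (Anonymous, 2027) | The optimal number of reports and the optimal cost (Theorem 2, Corollary 3) |
| Large-sample Blackwell comparison by additive divergences (Mu et al., 2021; Farooq et al., 2024) | The exact rate for one target, where additive divergences can all fail (Theorem 4, Proposition 5) |

### 3.2 The variance theorem

**Theorem 1 (Uniform variance formula).** *There is $C$, depending only on $A$, such that for every integer $k\ge d$, every $p$ and every $v$,*

$$k^{-C}\mathcal N_k\le\mathcal E_k\le k^C\mathcal N_k,\qquad \mathcal N_k:=\sum_{i\ne j}(v_i-v_j)^2\Big(e^{P_{ij}(k,\log p)}+e^{G_{ij}(k,\log p)}\Big).$$

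In words, each pair of states contributes in two ways. The *confusion* term $e^{P_{ij}}$ measures the overlap of their weighted report laws. The *masking* term $e^{G_{ij}}$ matters when reports typical of $i$ come more often from $j$. On such reports the estimator can answer $v_i$ and be wrong about $j$, at cost $p_je^{-kD_{ij}}$. Or it can answer $v_j$ and repair the resulting bias elsewhere, at cost $e^{H_i}$. It pays the smaller cost. The repair must work against all states at once, so $H_i$ is not a pairwise quantity.

The proof (Appendix A) has two steps beyond the method of types. First, biases of opposite sign might cancel for free. Lemma 7 rules this out by bounding the mean *absolute* error in each state, however rare. Second, a decoder is also biased by atypical reports. A connectedness argument charges each such bias to a chain of terms already in $\mathcal N_k$.

## 4 How many reports: one channel

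From now on, fix $v$ and assume that some two states with different target values can produce the same report. Otherwise $\mathcal E_k=0$. With the convention that a real number divided by $\infty$ is zero, define the *report count*

$$\nu_A(x):=\max_{i,j:\,v_i\ne v_j}\max\left\{0,\ \inf_{0<s<1}\frac{sx_i+(1-s)x_j}{\Gamma_{ij}(s)},\ \min\Big\{\frac{x_j}{D_{ij}},\ \sup_{\beta\ne e_i}\frac{\langle\beta,x\rangle}{\Lambda_i(\beta)}\Big\}\right\}. \tag{3}$$

It is finite and positively homogeneous in $x$. Write $w(t):=\sqrt{(t+2)\log(t+2)}$.

**Theorem 2 (Reports needed for a given precision).** *There is $C$, depending only on $A$ and $v$, with the following property. For any $p$ and $\delta>0$, let $\nu:=\nu_A(\log(p/\delta))$. Then, for integers $k\ge1$,*

$$\mathcal E_k\ge(\nu+2)^2\delta\ \text{ if }k\le\nu-Cw(\nu),\qquad \mathcal E_k\le(\nu+2)^{-2}\delta\ \text{ if }k\ge\nu+Cw(\nu).$$

*In general $w(\nu)$ cannot be replaced by a function that is $o(\sqrt\nu)$.*

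A budget of $N$ reports, at $k$ per respondent, gives leading error $kV_k/N$. The best design therefore minimizes $kV_k$.

**Corollary 3 (Optimal division of a budget).** *Let $\nu_*:=\nu_A(\log(p/\sigma^2))$. Uniformly in $p$,*

$$\min_kkV_k=\sigma^2\big(\nu_*+O(w(\nu_*))\big),$$

*and every minimizer equals $\nu_*+O(w(\nu_*))$.*

So one number gives both the best questionnaire length and the factor by which noise inflates the required budget.

## 5 How many reports: two channels

Let $A$ and $B$ both satisfy our assumptions. Define

$$k(\ell):=\min\{k:\ V^A_k\le V^B_\ell\text{ for every }p\},$$

with $\min\emptyset=\infty$. The inequality must hold exactly, with no constant factor allowed. Let

$$r(A,B):=\inf\{r:\ \nu_A(x)\le r\,\nu_B(x)\text{ for all }x\in\mathbb R^d\}\in(0,\infty].$$

**Theorem 4 (Exchange rate for one target).** *If $r(A,B)<\infty$, then as $\ell\to\infty$,*

$$k(\ell)=r(A,B)\,\ell+O\big(\sqrt{\ell\log\ell}\big).$$

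*If $r(A,B)=\infty$, then $k(\ell)/\ell\to\infty$. Moreover,*

$$r(A,B)\le\frac{\max_j\ \min_{i:\,v_i\ne v_j}\Lambda^B_i(e_j)}{\min_{i,j:\,v_i\ne v_j}\ \sup_s\Gamma^A_{ij}(s)}. \tag{4}$$

By (3), the rate depends only on which states share a target value.

In large-sample Blackwell comparison, one checks a list of divergences that add over independent reports. One might expect a shorter list to serve for a single target. The next result shows that there may be no list at all.

**Proposition 5 (No additive criterion).** *Let the state be two bits, and let $v$ indicate that they differ. Let $\mathcal P$ be the set of channels with positive entries and distinct columns.*

(a) ***Reversal.*** *For every $A\in\mathcal P$ and $\eta>0$ there are $B,S\in\mathcal P$ with*

$$r(A,B)<\eta\qquad\text{and}\qquad r(B\otimes S,\ A\otimes S)<\eta.$$

(b) ***Vanishing.*** *Suppose $\Phi:\mathcal P\to\mathbb R$ satisfies $\Phi(A\otimes B)=\Phi(A)+\Phi(B)$, and $\Phi(A)\ge\Phi(B)$ whenever $r(A,B)<1$. Then $\Phi=0$.*

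In (a), $A$ is far better than $B$. Once the same side signal accompanies every report, $B$ is far better than $A$.

## 6 Examples

**Three regimes for one prevalence.** Take a channel with positive entries and $v=e_1$, and keep $p_2,\dots,p_d$ bounded below. Appendix C derives the following.

- *Common state.* For fixed $p_1$, the excess variance decays with exponent $\min_{j\ne1}\sup_s\Gamma_{1j}(s)$.
- *Rare state.* As $p_1\to0$, the optimal number of reports is asymptotic to $\log(1/p_1)/\min_{j\ne1}D_{1j}$.
- *Absent state.* If we first let $p_1\to0$, the excess variance decays with exponent $\lambda:=\min_{\beta:\beta_1=0}\Lambda_1(\beta)$.

The census study of Anonymous (2027) uses randomized response on seven categories. At privacy level $1$, these three divergences are about $0.049$, $0.197$ and $0.358$. A very rare category thus calls for about $5.07\log(1/p_1)$ reports per respondent, if privacy loss is not charged.

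**Pairs of states do not suffice.** Consider

$$A=\frac19\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\\3&3&3\end{pmatrix},\qquad A'=\frac19\begin{pmatrix}1&4&4\\4&1&4\\4&4&1\end{pmatrix}.$$

On any two states, both reduce to the experiment with rows $(4,1)/9$, $(1,4)/9$ and $(4,4)/9$. All their pairwise divergences therefore agree. By convexity and symmetry, $\lambda$ is attained at $\beta=(0,\frac12,\frac12)$. It equals $\log(20/9)$ for $A$ and $\log(65/36)$ for $A'$. When the first state is absent, the two variances differ by a factor exponential in $k$.

## 7 Related Work

Repeated randomized response was studied by Liu & Chow (1976). For a fixed prior, Chernoff information governs the error probability, posterior entropy and decision value of many observations (Kanaya & Han, 1995; Moscarini & Smith, 2002). Closest to Theorem 1 is the convergence of a mixture's Fisher information to its complete-data counterpart as the number of repeated observations grows (Morel & Nagaraj, 1993; Raim et al., 2017). These results fix the mixing weights. In that regime masking does not affect the exponent.

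Mu et al. (2021) characterize generic large-sample Blackwell dominance for two states by Rényi divergences. Farooq et al. (2024) treat finitely many states, and Verhagen et al. (2024) and Haapasalo (2026) extend the theory to some unequal supports and to continuous outcomes. Up to normalization, $\Gamma_{ij}$ and $\Lambda_i$ belong to their family of divergences, and we take the idea of an exchange rate from this literature.

Requiring the variance inequality for all targets at once gives the less noisy order (Körner & Marton, 1977), through its chi-squared characterization (Makur & Polyanskiy, 2018). That order, like Blackwell's, is preserved when a common signal is added. The semiring method of Farooq et al. requires this property, and Proposition 5 shows that it fails for a fixed target.

## 8 LIMITATIONS AND CONCLUSION

Our results concern the efficient variance, so the number of respondents tends to infinity first. We do not bound how many respondents are needed before this variance describes the risk in a very unbalanced population. Reports are conditionally independent, their number is fixed in advance, and constants depend on the channel. We do not know the true order of the remainder in Theorem 4.

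Within these limits, confusion and masking account for the whole excess variance up to a polynomial factor. The resulting report count determines both when to stop asking and which channel to repeat.

## A Proof of Theorem 1

Put $x=\log p$ and drop the arguments $(k,x)$. Write $f\lesssim g$ if $f\le(k+1)^Cg$ with $C$ depending only on $A$. Let $\alpha$ be the smallest positive entry of $A$. For a law $R$ on the alphabet, put

$$u_l(R):=x_l-kD(R\|A_l),\qquad U_i:=\{l:A_i\ll A_l\}.$$

Then $D_{ij}<\infty$ exactly when $j\in U_i$, and $\Lambda_i(\beta)<\infty$ exactly when $\beta$ is supported on $U_i$. All finite values of $D_{ij}$, $\Gamma_{ij}$ and $\Lambda_i$ are bounded by a constant depending on $A$.

The *type* $T$ of $k$ reports is their empirical law. Let $\tau_l(T)$ be its probability in state $l$. There are at most $(k+1)^K$ types, and

$$(k+1)^{-K}e^{-kD(T\|A_l)}\le\tau_l(T)\le e^{-kD(T\|A_l)}$$

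(Cover & Thomas, 2006, Section 11.1). Any law $R$ can be rounded to a type $T\ll R$ with $\|T-R\|_\infty\le1/k$. Rounding changes each finite $D(R\|A_l)$ by $O(\log(k+1)/k)$. Hence

$$e^{-kD(R\|A_l)}\lesssim\tau_l(T)\lesssim e^{-kD(R\|A_l)}\quad\text{whenever }R\ll A_l. \tag{5}$$

**Lemma 6 (Variational forms).**

$$P_{ij}=\max_R\min\{u_i(R),u_j(R)\},\qquad H_i=\min_{R\ll A_i}\Big\{2kD(R\|A_i)+\max_{l\in U_i}u_l(R)\Big\}.$$

*Proof.* If $A_i$ and $A_j$ have disjoint supports, both sides of the first identity are $-\infty$. Otherwise the Gibbs variational formula gives

$$\Gamma_{ij}(s)=\min_{R\ll A_i,A_j}\{sD(R\|A_i)+(1-s)D(R\|A_j)\}.$$

For $\beta$ supported on $U_i$, it also gives

$$-\Lambda_i(\beta)=\min_{R\ll A_i}\Big\{2D(R\|A_i)-\sum_l\beta_lD(R\|A_l)\Big\}.$$

Each expression in braces is negative entropy plus a linear function of $R$. It is thus continuous and convex in $R$, and affine in $s$ or $\beta$. Substitute in (2), extend $s$ to $[0,1]$ by continuity, and apply the minimax theorem. □

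**Lemma 7 (No free cancellation).** *Let $a$ be feasible, with cost $\mathcal E(a):=\sum_lp_l\mathbb E_l(a-v_l)^2$. For every $i$,*

$$e^{H_i}\big(\mathbb E_i|a-v_i|\big)^2\le(2+k/\alpha)^2\,\mathcal E(a).$$

*Proof.* For $y\in\Omega:=(\operatorname{supp}A_i)^k$, set

$$q(y):=\sum_{l\in U_i}p_lA_l^{\otimes k}(y),\qquad \omega_l(y):=\frac{p_lA_l^{\otimes k}(y)}{q(y)}\quad(l\in U_i).$$

Let $m(y)$ and $s(y)$ be the mean and standard deviation of $v$ under the weights $\omega(y)$. Dropping nonnegative terms from the cost gives

$$\sum_{y\in\Omega}q(y)\big[(a(y)-m(y))^2+s(y)^2\big]\le\mathcal E(a).$$

For any $\beta$ on $U_i$ we have $q\ge\prod_l(p_lA_l^{\otimes k})^{\beta_l}$. Optimizing over $\beta$ gives $\sum_\Omega(A_i^{\otimes k})^2/q\le e^{-H_i}$. By Cauchy–Schwarz,

$$\mathbb E_i|a-m|\le\sqrt{e^{-H_i}\mathcal E(a)},\qquad \mathbb E_is\le\sqrt{e^{-H_i}\mathcal E(a)}. \tag{6}$$

Suppose $y,y'\in\Omega$ differ in one report. Each likelihood with $l\in U_i$ changes by a factor in $[\alpha,1/\alpha]$, so $\omega_l(y')\le\omega_l(y)/\alpha^2$. Therefore

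$$(m(y')-m(y))^2\le\sum_l\omega_l(y')(v_l-m(y))^2\le s(y)^2/\alpha^2.$$

Let $Y,Y'$ be independent with law $A_i^{\otimes k}$. Replace the coordinates of $Y$ by those of $Y'$ one at a time. Every intermediate vector has law $A_i^{\otimes k}$, so $\mathbb E|m(Y)-m(Y')|\le(k/\alpha)\mathbb E_is$. Since $\mathbb E_ia=v_i$, Jensen's inequality gives

$$\mathbb E_i|a-v_i|\le\mathbb E|a(Y)-a(Y')|\le2\mathbb E_i|a-m|+(k/\alpha)\mathbb E_is.$$

Now apply (6). □

*Proof of the lower bound.* Let $a$ be feasible. Averaging over permutations of the reports preserves feasibility and does not raise the cost. So we may assume $a$ is a function of the type. For every $l$ and $T$,

$$p_l\tau_l(T)(a(T)-v_l)^2\le\mathcal E(a). \tag{7}$$

If $P_{ij}$ is finite, round its optimizer in Lemma 6 to a type $T$. By (5), both $p_i\tau_i(T)$ and $p_j\tau_j(T)$ are $\gtrsim e^{P_{ij}}$. Then (7) and the triangle inequality give $e^{P_{ij}}(v_i-v_j)^2\lesssim\mathcal E(a)$.

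If $G_{ij}$ is finite, then $j\in U_i$. Round $A_i$ to a type $T$, so that $\tau_i(T)\gtrsim1$ and $\tau_j(T)\gtrsim e^{-kD_{ij}}$. Lemma 7 and (7) give, respectively,

$$e^{H_i}(a(T)-v_i)^2\lesssim\mathcal E(a),\qquad e^{x_j-kD_{ij}}(a(T)-v_j)^2\lesssim\mathcal E(a).$$

Hence $e^{G_{ij}}(v_i-v_j)^2\lesssim\mathcal E(a)$. Sum over pairs. □

*Proof of the upper bound.* We show $\mathcal E_{k+d-1}\lesssim\mathcal N_k$ for $k\ge1$. This suffices, because boundedness of the finite divergences gives $\mathcal N_k\le C\mathcal N_{k+d-1}$. Let $T$ be the type of the first $k$ reports.

*Step 1 (bias correctors).* For $l\ne i$, choose a function $f_{il}$ of one report with mean $1$ under $A_i$ and mean $0$ under $A_l$. This is possible because $A_i\ne A_l$. If $l\notin U_i$, take it to be a multiple of the indicator of $\operatorname{supp}A_i\setminus\operatorname{supp}A_l$.

Let $\chi_i$ be the product of the $f_{il}$, each evaluated on a different one of the $d-1$ extra reports. Then $\chi_i$ is bounded and $\mathbb E_l\chi_i=\mathbf 1\{l=i\}$. In states outside $U_i$, it vanishes almost surely.

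Round the optimizer for $H_i$ in Lemma 6 to a type $T_i$, and put $g_i:=\chi_i\mathbf 1\{T=T_i\}/\tau_i(T_i)$. By independence and (5),

$$\mathbb E_lg_i=\mathbf 1\{l=i\},\qquad \sum_lp_l\mathbb E_lg_i^2\le C\sum_{l\in U_i}\frac{p_l\tau_l(T_i)}{\tau_i(T_i)^2}\lesssim e^{H_i}.$$

*Step 2 (decode, then correct).* Let $j(T)$ maximize $u_l(T)$ over all states. Put $b_i:=\mathbb E_iv_{j(T)}-v_i$. Then $a:=v_{j(T)}-\sum_ib_ig_i$ is feasible, and

$$\mathcal E(a)\lesssim\sum_{i,T}p_i\tau_i(T)(v_{j(T)}-v_i)^2+\sum_ib_i^2e^{H_i}.$$

For $j(T)\ne i$, Lemma 6 gives $p_i\tau_i(T)\le e^{u_i(T)}\le e^{P_{i,j(T)}}$. So the first sum is $\lesssim\mathcal N_k$. Also,

$$b_i^2\lesssim\max_{T\ll A_i}e^{-2kD(T\|A_i)}(v_{j(T)}-v_i)^2.$$

It remains to show, for each $i$ and $T\ll A_i$, that

$$e^c(v_{j(T)}-v_i)^2\le(d+1)^2\mathcal N_k,\qquad c:=H_i-2kD(T\|A_i). \tag{8}$$

*Step 3 (a chain of states).* Put $R_t:=(1-t)A_i+tT$. Convexity gives $D(R_t\|A_i)\le D(T\|A_i)$. By Lemma 6, $\max_{l\in U_i}u_l(R_t)\ge c$ for all $t\in[0,1]$. Thus the closed sets

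$$I_l:=\{t\in[0,1]:u_l(R_t)\ge c\},\qquad l\in U_i,$$

cover $[0,1]$. By connectedness there are distinct states $l_0,\dots,l_h$ with $0\in I_{l_0}$, $1\in I_{l_h}$, and consecutive sets intersecting.

Consider the walk $i,l_0,\dots,l_h,j(T)$, ignoring steps that stay at the same state. Its first step has $G_{il_0}\ge c$, since $H_i\ge c$ and $x_{l_0}-kD_{il_0}=u_{l_0}(A_i)\ge c$. Each middle step has $P\ge c$ by Lemma 6. So does the last, since $u_{j(T)}(T)\ge u_{l_h}(T)\ge c$.

There are at most $d+1$ steps. One of them changes $v$ by at least $|v_{j(T)}-v_i|/(d+1)$, and its term in $\mathcal N_k$ proves (8). □

## B Proofs for Section 4

Put $F(k,x):=\max_{v_i\ne v_j}\max\{P_{ij}(k,x),G_{ij}(k,x)\}$. It is finite, and continuous and nonincreasing in $k$. Adding a constant to all coordinates of $x$ adds that constant to $F$. Theorem 1 therefore gives, for $x=\log(p/\delta)$ and integers $k\ge d$,

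$$|\log(\mathcal E_k/\delta)-F(k,x)|\le C_0\log k, \tag{9}$$

where $C_0$ depends only on $A$ and $v$. To absorb this error we need $F$ to decrease uniformly in $x$.

**Lemma 8 (Uniform decrease).** *There is $c>0$, depending only on $A$, such that for all $x$ and all real $0<m\le k$,*

$$F(k+2m,x)\le F(k,x)-cm^2/k.$$

*Proof.* Each finite $\Gamma_{ij}$ extends to a continuous, nonnegative, concave function on $[0,1]$. Its value at $1$ is zero exactly when $j\in U_i$. Choose $\mu\in(0,1]$ no larger than any $D_{ij}$, any $\Gamma_{ij}(\frac12)$, or any nonzero $\Gamma_{ij}(1)$, for $i\ne j$.

Let $L:=\max\{1,\log(1/\alpha)\}$. For $l\in U_i$, we have $|\log(A_i/A_l)|\le L$ on the support of $A_i$. Jensen's inequality and Hoeffding's lemma give, for $\beta$ on $U_i$ and $j\in U_i$,

$$0\le\Lambda_i(\beta)-\sum_l\beta_lD_{il}\le\tfrac12L^2(1-\beta_i)^2,\qquad 0\le tD_{ij}-\Gamma_{ij}(1-t)\le\tfrac12L^2t^2. \tag{10}$$

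Set

$$k':=k+2m,\qquad t_0:=\frac{\mu m}{12L^2k},\qquad \Delta:=\frac{\mu mt_0}2=\frac{\mu^2m^2}{24L^2k}.$$

Then $t_0\le1/12$ and $2k'L^2t_0^2\le\Delta$. Say that $j$ *masks* $i$ if $x_j-x_i>(k+m)D_{ij}$. This forces $j\in U_i$. We suppress $x$, and use $P_{ij}=P_{ji}$ and $P_{ij}\le x_i\le H_i$.

*Step 1 ($j$ masks $i$).* Let $\beta$ attain $H_i(k')$. If $1-\beta_i\ge t_0$, then $\Lambda_i(\beta)\ge\mu t_0$, so $H_i(k)\ge H_i(k')+2m\mu t_0$. Otherwise evaluate $H_i(k)$ at $\beta+t_0(e_j-e_i)$. By (10),

$$H_i(k)\ge H_i(k')+t_0(x_j-x_i-kD_{ij})-2kL^2t_0^2\ge H_i(k')+\Delta.$$

In both cases $G_{ij}(k)\ge G_{ij}(k')+\Delta$. Since $x_j-kD_{ij}\ge x_i+m\mu$, we also get

$$G_{ij}(k)\ge x_i+\Delta\ge P_{ij}(k')+\Delta.$$

*Step 2 ($j$ does not mask $i$).* If $D_{ij}=\infty$, then $G_{ij}=-\infty$. Otherwise

$$G_{ij}(k)\ge\min\{x_i,x_j-kD_{ij}\}\ge x_j-(k+m)D_{ij}\ge G_{ij}(k')+\Delta.$$

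*Step 3 (neither masks the other).* Assume $P_{ij}$ is finite, and let $s=1-t\in[0,1]$ attain $P_{ij}(k)$. By symmetry assume $t\le\frac12$.

If $t\ge t_0$ or $j\notin U_i$, concavity gives $\Gamma_{ij}(1-t)\ge\mu t_0$. Then $P_{ij}(k')\le P_{ij}(k)-2m\mu t_0$. Otherwise evaluate $P_{ij}(k')$ at $1-t-t_0$. By (10),

$$P_{ij}(k')\le x_i+(t+t_0)(x_j-x_i-k'D_{ij})+2k'L^2t_0^2\le P_{ij}(k)-t_0m\mu+\Delta=P_{ij}(k)-\Delta.$$

Every term of $F(k')$ is therefore at least $\Delta$ below some term of $F(k)$. □

*Proof of Theorem 2.* Let $x=\log(p/\delta)$. Comparing (2) and (3) shows that $F(k,x)\ge0$ for $0<k<\nu$.

For $k>\nu$ and $v_i\ne v_j$, we have $P_{ij}\le0$. Also, either $x_j<kD_{ij}$, or $j\in U_i$ and $\langle\beta,x\rangle\le k\Lambda_i(\beta)$ for all $\beta\ne e_i$. In the second case the inequality extends to $e_i$ along the edge from $e_j$, so $H_i\le0$. Thus $F(k,x)\le0$ for $k>\nu$, and $F(\nu,x)=0$ if $\nu>0$.

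Take $m=M\sqrt{\nu\log\nu}$ with $cM^2=C_0+3$. Suppose $\nu\ge\nu_0$, a large constant, so that $m\le\nu/4$. Lemma 8 gives

$$F(\nu+2m,x)\le-(C_0+3)\log\nu,\qquad F(\nu-2m,x)\ge(C_0+3)\log\nu.$$

By (9), the two claims hold at $\lceil\nu+2m\rceil$ and $\lfloor\nu-2m\rfloor$. Monotonicity of $\mathcal E_k$ extends them to the stated ranges. If $\nu<\nu_0$, run the upper-bound argument from $F(\nu_0,x)\le0$, and enlarge $C$ so that the lower range is empty.

For the last claim, take a positive channel with $d=2$. The targets $v$ and $2v$ have the same function $\nu_A$, while their excess variances differ by a factor of $4$. A window $o(\sqrt\nu)$ for both would force

$$\nu_A(x+\mathbf 1\log4)-\nu_A(x)=o\big(\sqrt{\nu_A(x)}\big).$$

At $x=(0,X)$, formula (3) gives $\nu_A(x)=X/D_{12}$. The function $-\Gamma_{12}''$ is a tilted variance of the log-likelihood ratio, so it is bounded away from zero. Hence $\Gamma_{12}(1-t)\le tD_{12}-c't^2$ for some $c'>0$. It follows that $P_{12}(k,x+\mathbf 1\log4)\ge0$ whenever $(kD_{12}-X)^2\le4c'k\log4$. The displayed difference is therefore at least a constant times $\sqrt X$, a contradiction. □

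*Proof of Corollary 3.* Apply Theorem 2 with $\delta=\sigma^2$. At $k=\lceil\nu_*+Cw(\nu_*)\rceil$, it gives $kV_k\le\sigma^2(\nu_*+O(w(\nu_*)))$. For $k\le\nu_*-Cw(\nu_*)$, it gives $kV_k\ge\sigma^2(\nu_*+2)^2$. For every $k$, we have $kV_k\ge k\sigma^2$. These three bounds give both claims for large $\nu_*$. For bounded $\nu_*$, the first and third suffice. □

## C Proofs for Sections 5 and 6

*Proof of Theorem 4.* Write $r=r(A,B)$, which is positive because $\nu_A(\mathbf 1)>0$. Let $C$ serve for both channels in Theorem 2. First suppose $r<\infty$.

*Upper bound.* Fix $p$ and $\ell\ge d$. Put $\delta:=\mathcal E^B_\ell$, which is positive and finite by Theorem 1, and $x:=\log(p/\delta)$. Theorem 2 forces $\ell>\nu_B(x)-Cw(\nu_B(x))$. Hence

$$\nu_A(x)\le r\nu_B(x)\le r\ell+O(w(\ell)).$$

Theorem 2 for $A$ now gives $\mathcal E^A_k\le\delta$ once $k\ge r\ell+O(w(\ell))$, uniformly in $p$.

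*Lower bound.* For large $\ell$, choose $x$ with $\nu_A(x)>(r-1/\ell)\nu_B(x)$. Both counts are positive. Rescale $x$ so that $\nu_B(x)=\ell-Cw(\ell)$. Every $x$ has the form $\log(p/\delta)$: take $\delta=1/\sum_je^{x_j}$ and $p_j=\delta e^{x_j}$. At this population $\mathcal E^B_\ell\le\delta$, while $\mathcal E^A_k>\delta$ for

$$k\le\nu_A(x)-Cw(\nu_A(x))=r\ell-O(w(\ell)).$$

*Infinite rate.* Given $M$, choose $x$ with $\nu_A(x)>2M\nu_B(x)$, and rescale so that $\nu_A(x)=M\ell$. Then $\nu_B(x)<\ell/2$, and the same argument gives $k(\ell)\ge M\ell-o(\ell)$.

*The bound (4).* Call its numerator $X_B$ and its denominator $C_A$. Put $\bar x:=\max\{0,x_1,\dots,x_d\}$. Since $D_{ij}\ge\sup_s\Gamma_{ij}(s)$, formula (3) gives $\nu_A(x)\le\bar x/C_A$. If $x_j=\bar x>0$, take $\beta=e_j$ in (3) and use $D_{ij}\le\Lambda_i(e_j)$. This gives $\nu_B(x)\ge\bar x/X_B$. □

*Proof of Proposition 5.* Randomized response at level $t$ keeps a bit with probability $e^t/(1+e^t)$. Its divergences are

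$$\Gamma_{12}(\tfrac12)=\log\cosh(t/2),\qquad \Lambda_1(e_2)=\Lambda_2(e_1)=\log(2\cosh t-1)=:\psi(t).$$

Let $B$ report the two bits independently at levels $(M,1/M)$. Let $S$ do so at levels $(1/M,M)$. States with different target values differ in exactly one bit, and both divergences add under $\otimes$.

Apply (4), flipping the second bit for $B$ and the first bit for $A\otimes S$:

$$r(A,B)\le\frac{\psi(1/M)}{C_A},\qquad r(B\otimes S,A\otimes S)\le\frac{\max_{i,j}\Lambda^A_i(e_j)+\psi(1/M)}{\log\cosh(M/2)}.$$

Both bounds tend to zero as $M\to\infty$, proving (a).

For (b), apply the second bound to $A\otimes A$. For large $M$, both $r(A,B)$ and $r(B\otimes S,A\otimes A\otimes S)$ are below $1$. Hence $\Phi(A)\ge\Phi(B)\ge2\Phi(A)$, so $\Phi(A)\le0$. Since $r(A\otimes A,A)=\frac12$, also $\Phi(A)\ge0$. □

*The three regimes.* For fixed $p$, we have $P_{1j}=-k\sup_s\Gamma_{1j}(s)+O(1)$. The masking terms are no larger, up to $O(1)$, because $D_{1j}$ and $D_{j1}$ are at least $\sup_s\Gamma_{1j}(s)$.

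For a rare state, $x=\log(p/\sigma^2)$ has $0<x_1=o(1)$ and $x_j=\log(1/p_1)+O(1)$ for $j\ne1$. In (3), the masking entry for $(1,j)$ is $x_j/D_{1j}$, and that for $(j,1)$ is $o(1)$. By (10), the confusion entry is at most $(1+o(1))x_j/D_{1j}$. Apply Corollary 3.

Finally, as $p_1\to0$ at fixed $k$, the terms $P_{1j}$ and $G_{j1}$ tend to $-\infty$, and $H_1$ tends to $-k\lambda+O(1)$. By (10), $\lambda\ge\min_{j\ne1}D_{1j}$. Hence $\max_jG_{1j}=-k\lambda+O(1)$, and Theorem 1 gives the exponent. □
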